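# When Is Probabilistic Caching Optimal Among All Codes in Clustered D2D Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract—** Studies of cache-enabled device-to-device (D2D) networks commonly assume that each device stores a random set of whole files, and then optimize the caching probabilities. This paper asks whether any other cache content could do better. We keep the clustered model of Amer et al. Caches are filled independently, a requester has a Poisson number of neighbors with mean $\bar n$, and a request is offloaded by the requester's own cache or by one neighbor, over a link that succeeds with probability $P_c$. We allow each cache to hold an arbitrary function of a library of independent, equal-length files, and we require exact recovery.

For $\bar n\ge 40$ and for $\bar n\le 1$, we prove that probabilistic caching maximizes the offloading gain among all such codes, for every popularity law and cache size, if and only if $P_c$ is at most an explicit threshold $P^*(\bar n)$. The threshold tends to $e/(e+1)$ as $\bar n\to\infty$. For the remaining $\bar n$, this optimality holds when $P_c\le e/(e+2)$ and fails when $P_c>P^*(\bar n)$. Above the threshold, an XOR code that still uses a single file-length transmission does strictly better on suitable large libraries. For large caches, this code asymptotically matches any other code, file by file, with at most $9/8+o(1)$ times its memory. We also derive optimality criteria for energy and delay.

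**Index Terms—** D2D communication, probabilistic caching, coded placement, offloading gain, information-theoretic converse.

## I. Introduction

Probabilistic caching is a standard placement rule for networks in which a device cannot know its future neighbors. Every device stores file $i$ with probability $b_i$, independently of the other devices [2], [3]. Amer et al. [1] combined this rule with a clustered spatial model [4] and optimized the $b_i$ for offloading gain, energy and delay. Later work developed the channel access and spectrum partitioning problems [5], [6]. All of these optima are taken within the class of uncoded placements.

That restriction could be costly. Independent devices duplicate one another's files, and a requester makes no use of its own cache when the requested file is absent from it. With coding, the requester could combine its cache with a neighbor's transmission to recover a file that neither device holds. It is therefore unclear whether the optimized gain is a limit of the network or only of the placement rule.

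Information-theoretic work has mostly considered other delivery rules. Coded caching serves simultaneous requests by multicast [7]–[9]. Distributed storage allocation codes one file and collects it from many nodes [10]. Closest to our question are results on recovering part of a source from coded pieces. Sanghavi [11] showed that, among LT codes with iterative decoding, uncoded symbols are optimal for recovering at most half of the inputs. Ahmed and Wagner [12] proved optimality results for erasure multiple descriptions without excess rate. In both settings the decoder uses everything it receives. Here it selects one neighbor after seeing the request, and it may select a different neighbor for each file. We know of no earlier converse over all codes for this rule.

We give such a converse for independent placement with exact recovery. Our contributions are as follows.

- For $\bar n\ge40$ and for $\bar n\le1$, we find the exact link success probability up to which the solution of [1] is optimal among all codes, for all popularity laws and cache sizes. The codes may be nonlinear, may split files, and may mix different files. For $1<\bar n<40$ we obtain explicit bounds on this range but do not close the gap.
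- We construct an XOR code that beats probabilistic caching above the threshold on suitable large libraries, without lengthening the D2D transmission.
- For every fixed $\bar n$ and large caches, we determine within a factor $9/8+o(1)$ the memory needed to attain prescribed self-hit and miss probabilities.
- We transfer the optimality results to energy with fixed per-download costs, and to delay with a fixed bandwidth split.

The sharp converse has two steps. An entropy inequality on four devices charges each file for the structure of the graph of device pairs that recover it. An extremal graph inequality then shows that, below the threshold, no such graph gains more than it is charged.

Section II gives the model and Section III treats the offloading gain. Sections IV and V treat energy and delay. Section VI evaluates the formulas and Section VII concludes. The lemmas are proved in the appendices.

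## II. System Model

### A. System Setup

Devices form a Thomas cluster process. A typical requester therefore has a Poisson number of neighbors in its cluster, with mean $\bar n>0$.

A request is served from the requester's own cache if possible. Otherwise, one neighbor that is able to help, called the catering device, is chosen at random. If there is none, the request is a *miss* and goes to the base station (BS).

The D2D link succeeds with probability $P_c\in(0,1]$. This is the quantity $\mathbb P(R_1>R_0)$ of [1, Sec. III]. It accounts for geometry, fading and ALOHA access, and it does not depend on the cache contents.

### B. Content Popularity and Coded Placement

The files $W_1,\dots,W_{N_f}$ are independent uniform bit strings of a common, arbitrary length. Entropy and memory are measured in file lengths. File $i$ is requested with probability $q_i>0$. The cache size is an integer $M$ with $0<M<N_f$.

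A *code* is a probability distribution on a finite set of *types*. Each type $x$ specifies a cache content $Z_x$, which is any function of the library with $H(Z_x)\le M$. Devices draw their types independently of one another, of their positions, of the requests and of the library.

Let $\mathcal D(x)$ be the set of $i$ such that $W_i$ is a function of $Z_x$. Define $\mathcal D(x,x')$ in the same way from $(Z_x,Z_{x'})$. A neighbor of type $x'$ can cater file $i$ to a requester of type $x$ when $i\in\mathcal D(x,x')$. As in [1], the signaling needed to find a catering device is not counted. Our converses allow that device to send its entire cache at no extra cost, while our construction sends one file length.

A pair $(x,x')$ *fails* for file $i$ if $i\notin\mathcal D(x,x')$, and it *succeeds* otherwise. With all types drawn independently, define

$$
s_i=\mathbb P\big(i\in\mathcal D(x)\big),\qquad
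u_i(x)=\mathbb P_{x'}\big((x,x')\text{ fails}\big),\qquad
R_i=\mathbb E\,u_i(x).
$$

Thus $s_i$ is the self-hit probability. Let $K_i$ be the probability that all six pairs among four independent types fail, and put

$$
T_i=\tfrac12\,(R_i^2-K_i)\ge0 .
$$

Neither member of a failing pair can recover the file alone. Hence $u_i(x)=0$ when $i\in\mathcal D(x)$, $u_i(x)\le1-s_i$ always, and $R_i\le(1-s_i)^2$.

*Probabilistic caching* is the special case in which each type stores $M$ whole files. Any marginals $b_i\in[0,1]$ with $\sum_ib_i=M$ can be realized [2]. We write $\bar b=1-b$.

## III. Maximum Offloading Gain

Given the requester's type $x$, the number of neighbors that form a successful pair with it is Poisson with mean $\bar n(1-u_i(x))$. The miss probability of file $i$ is therefore

$$
m_i=\mathbb E\big[\mathbf 1\{i\notin\mathcal D(x)\}\,e^{-\bar n(1-u_i(x))}\big]
=e^{-\bar n}\Big(1-s_i+\mathbb E\big[e^{\bar nu_i(x)}-1\big]\Big).
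\tag{1}
$$

Set

$$
\delta=1-P_c(1-e^{-\bar n}),\qquad
\varphi(u)=\frac{P_c\,e^{-\bar n}}{\delta}\,(e^{\bar nu}-1).
$$

The offloading gain of a code is then

$$
\mathbb P_o=\sum_iq_i\big[s_i+P_c(1-s_i-m_i)\big]=1-\delta+\delta\sum_iq_iU_i,
\qquad U_i=s_i-\mathbb E\,\varphi(u_i(x)).
\tag{2}
$$

Under probabilistic caching, $U_i=U^0(b_i)$, where $U^0(b)=b-\bar b\,\varphi(\bar b)$ is concave. The placement problem solved in [1, Lemma 3] is

$$
\textbf{P1:}\quad\max_{\mathbf b}\ \sum_iq_i\Big[b_i+P_c\,\bar b_i\,(1-e^{-\bar nb_i})\Big]
\quad\text{s.t.}\quad\sum_ib_i=M,\ \ b_i\in[0,1].
$$

We call probabilistic caching *universally optimal* at $(\bar n,P_c)$ if no code exceeds the value of P1, whatever the library size, file length, popularity law and cache size. Define

$$
g(b)=\bar nb\,e^{-\bar nb}+\frac{b\,(e^{-\bar nb}-e^{-\bar n})}{1-b},
\qquad
P^*(\bar n)=\frac1{1-e^{-\bar n}+\sup_{0\le b<1}g(b)} .
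\tag{3}
$$

**Theorem 1.** *In the model of Section II:*

*(a) If $P_c>P^*(\bar n)$, probabilistic caching is not universally optimal. An XOR code beats it on a sufficiently large library of equally popular files, for a suitable cache size.*

*(b) If $P_c\le P^*(\bar n)$, and either $\bar n\ge40$ or $\bar n\le1$, probabilistic caching is universally optimal.*

*(c) If $P_c\le e/(e+2)$, probabilistic caching is universally optimal for every $\bar n$.*

*Moreover, $P^*(\bar n)\to e/(e+1)$ as $\bar n\to\infty$.*

The proof uses two lower bounds on memory and one construction.

### A. Lower Bounds on Memory

**Lemma 1.** *Every code satisfies*

$$
\sum_i\tfrac12\big(1+s_i^2-R_i+T_i\big)\le M .
\tag{4}
$$

**Lemma 2.** *Let $\alpha_i\ge0$ and $\theta_i\in[0,1]$ satisfy $\alpha_i(1+\theta_i)\le1$, and write $d_i(x)=1-u_i(x)$. Every code satisfies*

$$
\sum_i\Big[\alpha_i\big(\mathbb E\min\{d_i(x),\theta_i\}+s_i^2\big)+\big(1-\alpha_i(1+\theta_i)\big)s_i\Big]\le M .
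\tag{5}
$$

*Proof.* Both lemmas are proved in Appendix A. ∎

Lemma 1 counts the files recoverable from a random sample of devices, an idea used by Katz and Trevisan [15] for locally decodable codes. Lemma 2 conditions on the files one at a time, as in converses for multilevel diversity coding [14].

### B. An XOR Code

In the following code, each device stores some files in the clear. It also stores random XORs of a second set of files, at a rate chosen so that two devices can solve for them together. The idea of a binned layer that becomes decodable from two descriptions is taken from multiple description coding [12], [13].

**Lemma 3.** *Let $0\le s_i\le a_i\le1$, let $\Delta\ge1$ be an integer, and put*

$$
\bar M=\sum_i\Big[a_i-\tfrac12(a_i^2-s_i^2)\Big],\qquad
\epsilon_0=5\exp\Big(-\frac{\Delta^2}{4\bar M+\Delta}\Big)+3\cdot2^{-\Delta}.
\tag{6}
$$

*There is a code that stores at most $\bar M+3\Delta+1$ files or XORs of files per device. File $i$ has self-hit probability at least $s_i-\epsilon_0$ and miss probability at most*

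$$
e^{-\bar n}\Big(1-s_i+\bar a_i\,(e^{\bar n\bar a_i}-1)\Big)+(1+\bar n)\,\epsilon_0 .
\tag{7}
$$

*A catering device transmits one file length.*

*Proof.* The construction is given in Appendix B. ∎

Apart from the error terms, this code attains $U_i=s_i-\bar a_i\varphi(\bar a_i)$. Lowering $s_i$ below $a_i$ gives up self-hits and saves $(a_i^2-s_i^2)/2$ units of memory.

### C. Optimality Conditions

Whether this exchange is profitable at first order is decided by

$$
\chi(b)=b\Big(\varphi'(\bar b)+\frac{\varphi(\bar b)}{\bar b}\Big)=\frac{P_c}{\delta}\,g(b),\qquad 0\le b<1 .
$$

The next lemma gives criteria for a single instance. The *$L$-fold enlargement* of an instance replaces file $i$ by $L$ files of popularity $q_i/L$, and replaces $M$ by $LM$. By concavity, this leaves the value of P1 unchanged.

**Lemma 4.** *Let $\mathbf b$ solve P1.*

*(i) If $2b_i\varphi'(\bar b_i)\le1$ for every $i$ with $b_i<1$, then no code has a larger offloading gain than $\mathbf b$.*

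*(ii) The same conclusion holds if $\bar n\ge40$, $P_c\le3/4$, and $\chi(b_i)\le1$ for every $i$ with $b_i<1$.*

*(iii) If $\chi(b_i)>1$ for some $i$ with $b_i<1$, then the code of Lemma 3 strictly exceeds the value of P1 on every sufficiently large enlargement.*

*Proof.* The proof is in Appendix C. Part (ii) relies on the graph inequality of Appendix D. ∎

*Proof of Theorem 1.* By (3), $P_c\le P^*(\bar n)$ holds exactly when $\chi\le1$ on $[0,1)$.

(a) Choose a rational $b\in(0,1)$ with $\chi(b)>1$, and take equally popular files with $M=bN_f$. By concavity, $b_i\equiv b$ solves P1. Lemma 4(iii) applies.

(b) Suppose first that $\bar n\ge40$. Since $g(1/\bar n)\ge1/e$, we have $P^*(\bar n)<3/4$, so Lemma 4(ii) applies. If $\bar n\le1$, then $be^{-\bar nb}$ is increasing on $[0,1]$, and

$$
2b\,\varphi'(\bar b)=\frac{2P_c}{\delta}\,\bar nb\,e^{-\bar nb}
\le\frac{2P_c}{\delta}\,\bar n\,e^{-\bar n}=\lim_{b'\uparrow1}\chi(b')\le1 .
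$$

So Lemma 4(i) applies.

(c) We have $\bar nb\,e^{-\bar nb}\le1/e$ and $\delta\ge1-P_c$. Thus $2b\varphi'(\bar b)\le2P_c/(e(1-P_c))\le1$, and Lemma 4(i) applies.

For the limit, the first term of $g$ has maximum $1/e$ when $\bar n>1$. The second term is at most $2/(e\bar n)$ for $b\le1/2$, and at most $\bar ne^{-\bar n/2}$ for $b\ge1/2$. Hence $\sup g\to1/e$. ∎

### D. Performance Above the Threshold

The next result does not involve $P_c$ or the popularities. It shows that, for large caches, no code improves much on Lemma 3.

Given a code, define the *effective caching probability* $a_i$ by

$$
\bar a_i\,(e^{\bar n\bar a_i}-1)=\mathbb E\big[e^{\bar nu_i(x)}-1\big].
\tag{8}
$$

The function $u_i$ is at most $1-s_i$ and vanishes outside a set of probability $1-s_i$. So (8) has a unique solution $a_i\in[s_i,1]$. By (1), the pair $(s_i,a_i)$ determines $m_i$.

**Theorem 2.** *Every code with cache size $M$ satisfies*

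$$
\sum_i\frac{a_i+s_i^2}{1+a_i}\le M .
\tag{9}
$$

*Consequently, for fixed $\bar n$ and $M\to\infty$, there is an XOR code with cache size $\frac98M+o(M)$ in which every file has self-hit probability at least $s_i-o(1)$ and miss probability at most $m_i+o(1)$. The error terms are uniform over libraries and codes.*

*Proof.* Drop the index $i$, and put $\theta=a+\varphi(\bar a)/\varphi'(\bar a)$. Since $\varphi$ is convex and $\varphi(0)=0$, we have $\theta\in[a,1]$. The tangent at $\bar a$, together with $\varphi\ge0$, gives $\varphi(u)\ge\varphi'(\bar a)(\theta-d)^+$ for $d=1-u$. By (8),

$$
\mathbb E(\theta-d)^+\le\frac{\bar a\,\varphi(\bar a)}{\varphi'(\bar a)}=\bar a(\theta-a),
\qquad\text{so}\qquad
\mathbb E\min\{d,\theta\}\ge a(1+\theta)-a^2 .
$$

Apply Lemma 2 with $\alpha=1/(1+\theta)$. The summand in (5) is at least

$$
a-\frac{a^2-s^2}{1+\theta}\ \ge\ a-\frac{a^2-s^2}{1+a}=\frac{a+s^2}{1+a},
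$$

which proves (9).

For $a>0$, the ratio of the summand in (6) to the summand in (9) increases with $a^2-s^2$. It is therefore at most its value at $s=0$, which is $(1-a/2)(1+a)\le9/8$. Hence $\bar M\le9M/8$. Now apply Lemma 3 with $\Delta=\lceil M^{2/3}\rceil$, and compare (7) with (1) and (8). ∎

## IV. Energy Consumption

The energy and delay analyses of [1] condition on the cluster size. Here and in Section V we keep the Poisson number of neighbors.

Suppose that a self-hit costs nothing, a completed D2D download costs $E_d$, and a BS download costs $E_b>E_d\ge0$. These costs include any retransmissions. The mean energy per request is

$$
E_{av}=\sum_iq_i\big[E_d(1-s_i-m_i)+E_b\,m_i\big].
$$

**Proposition 1.** *Let $\bar n\ge40$ or $\bar n\le1$. Probabilistic caching minimizes $E_{av}$ among all codes, on every instance, if and only if $1-E_d/E_b\le P^*(\bar n)$. For arbitrary $\bar n$, the condition $E_b/E_d\le1+e/2$ is sufficient.*

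*Proof.* By (2), $E_{av}=E_b(1-\mathbb P_o)$, with $\mathbb P_o$ evaluated at $P_c=1-E_d/E_b$. Apply Theorem 1. ∎

For large clusters, the critical ratio $E_b/E_d$ tends to $1+e$. Beyond the critical ratio, coding saves energy on some instances.

## V. Delay Analysis

We use the two-queue delay formula of [1]. Fix the bandwidth split, and hence the D2D and BS service rates $\mu_1$ and $\mu_2$. With total request rate $\zeta$, the two arrival rates are

$$
\zeta_1=\zeta\sum_iq_i(1-s_i-m_i),\qquad\zeta_2=\zeta\sum_iq_im_i .
$$

The average delay is

$$
D=\frac1\zeta\Big(\frac{\zeta_1}{\mu_1-\zeta_1}+\frac{\zeta_2}{\mu_2-\zeta_2}\Big),
$$

with $D=\infty$ if either queue is unstable. It need not be convex in $\mathbf b$. The following criterion certifies that a stationary point is nevertheless a global optimum.

**Proposition 2.** *Let $\mathbf b$ be a stable Karush–Kuhn–Tucker (KKT) point of $D$ under the constraints of P1. Put $D_j=\mu_j/(\mu_j-\zeta_j)^2$ at $\mathbf b$, and suppose that $D_1<D_2$. Then $\mathbf b$ minimizes $D$ over all probabilistic placements. If $P_c=1-D_1/D_2$ satisfies the hypotheses of Theorem 1(b) or 1(c), then $\mathbf b$ minimizes $D$ over all codes.*

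*Proof.* For this value of $P_c$, every code satisfies $(D_1\zeta_1+D_2\zeta_2)/\zeta=D_2(1-\mathbb P_o)$. So $\mathbf b$ is a KKT point of the concave problem P1, and hence solves it. Since $D$ is convex in $(\zeta_1,\zeta_2)$, every code $\mathcal C$ satisfies

$$
D(\mathcal C)\ge D(\mathbf b)+D_2\big(\mathbb P_o(\mathbf b)-\mathbb P_o(\mathcal C)\big).
$$

The last term is nonnegative for every probabilistic placement. Under the additional hypothesis, Theorem 1 makes it nonnegative for every code. ∎

## VI. Numerical Results

Table I evaluates (3). The cases $\bar n=5$ and $\bar n=10$ are used in the simulations of [1]. They lie in the range where our bounds do not meet.

**Table I. Universal optimality of probabilistic caching (rounded values)**

| $\bar n$ | Holds for $P_c$ up to | Fails for $P_c$ above |
|---|---|---|
| 1 | 0.731 | 0.731 |
| 5 | 0.576 | 0.689 |
| 10 | 0.576 | 0.710 |
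| 40 | 0.726 | 0.726 |
| $\to\infty$ | 0.731 | 0.731 |

To see the size of the coding gain, take equally popular files and let $N_f\to\infty$ with $M/N_f$ fixed. In this limit, Lemma 3 permits $s_i=0$ and $a_i=1-\sqrt{1-2M/N_f}$. For $\bar n=10$ and $M/N_f=0.2$, the miss probability falls from $0.108$ under optimal probabilistic caching to $0.081$. For $\bar n=5$ and $M/N_f=0.3$, it falls from $0.156$ to $0.103$.

## VII. Conclusion

We compared probabilistic caching with all independently placed, exact-recovery codes under delivery by one catering device. For $\bar n\ge40$ and for $\bar n\le1$, it is universally optimal exactly when $P_c\le P^*(\bar n)$. When links are unreliable, self-hits are too valuable to give up, and no code recovers their loss. When links are reliable, XOR coding can exchange self-hits for wider coverage of the library. For large caches it does so within a factor $9/8+o(1)$ of the least possible memory.

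Two questions remain open: the exact range of universal optimality for $1<\bar n<40$, and the exact optimal gain above the threshold.

## Appendix A: Proofs of Lemmas 1 and 2

For a set $\mathcal S$ of indices, write $W_{\mathcal S}$ for the corresponding files, so that $H(W_{\mathcal S})=|\mathcal S|$. Entropies are computed with the types fixed and are then averaged over the types.

*Lemma 1.* The files in $\mathcal D(x)\cap\mathcal D(x')$ are functions of each cache separately, so $I(Z_x;Z_{x'})\ge|\mathcal D(x)\cap\mathcal D(x')|$. Put $J(x,x')=H(Z_x,Z_{x'}\mid W_{\mathcal D(x,x')})$. Then

$$
2M\ge H(Z_x)+H(Z_{x'})\ge|\mathcal D(x)\cap\mathcal D(x')|+|\mathcal D(x,x')|+J(x,x').
$$

Taking expectations gives

$$
2M\ge\sum_i(s_i^2+1-R_i)+\mathbb EJ .
\tag{10}
$$

Now draw four types $x_1,\dots,x_4$. Let $\mathcal S=\mathcal D(x_1,x_2)\cup\mathcal D(x_3,x_4)$, and let $\mathcal S'$ be the union of $\mathcal D(x_j,x_k)$ over all six pairs. The four caches determine $W_{\mathcal S'}$, so

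$$
|\mathcal S'\setminus\mathcal S|=H(W_{\mathcal S'}\mid W_{\mathcal S})
\le H(Z_{x_1},\dots,Z_{x_4}\mid W_{\mathcal S})
\le J(x_1,x_2)+J(x_3,x_4).
$$

The pairs $(x_1,x_2)$ and $(x_3,x_4)$ are independent, so $\mathbb P(i\in\mathcal S'\setminus\mathcal S)=R_i^2-K_i$. Thus $\mathbb EJ\ge\sum_iT_i$, and (10) gives (4). ∎

*Lemma 2.* Relabel the files so that $\alpha_1\le\dots\le\alpha_{N_f}$. Define

$$
w_i(x)=I(W_i;Z_x\mid W_{<i}),\qquad h_i(x,x')=I(W_i;Z_{x'}\mid Z_x,W_{<i}).
$$

We have $0\le w_i\le1$, with $w_i(x)=1$ when $i\in\mathcal D(x)$. When $i\in\mathcal D(x,x')$, we have $h_i(x,x')=1-w_i(x)$. Therefore $\mathbb Ew_i\ge s_i$, and

$$
\mathbb E_{x'}h_i(x,x')+\theta_iw_i(x)\ge(1-w_i(x))\,d_i(x)+\theta_iw_i(x)\ge\min\{d_i(x),\theta_i\}.
\tag{11}
$$

Caches are functions of the library, so the chain rule gives, for every $j$,

$$
\sum_{i\ge j}\big(w_i(x')-h_i(x,x')\big)=I(Z_x;Z_{x'}\mid W_{<j})
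\ge\big|\{i\ge j:\ i\in\mathcal D(x)\cap\mathcal D(x')\}\big| .
$$

All tail sums of the sequence $\mathbb Ew_i-\mathbb Eh_i-s_i^2$ are thus nonnegative. The $\alpha_i$ are nonnegative and nondecreasing, so summation by parts gives $\sum_i\alpha_i(\mathbb Ew_i-\mathbb Eh_i-s_i^2)\ge0$. Since $\sum_iw_i(x)=H(Z_x)\le M$, we obtain

$$
M\ge\sum_i\Big[\alpha_i\big(\mathbb Eh_i+\theta_i\mathbb Ew_i+s_i^2\big)+\big(1-\alpha_i(1+\theta_i)\big)\mathbb Ew_i\Big].
$$

Substituting (11) and $\mathbb Ew_i\ge s_i$ proves (5). ∎

## Appendix B: Proof of Lemma 3

Each device labels the files independently. File $i$ is *clear* with probability $s_i$, *coded* with probability $a_i-s_i$, and *absent* otherwise. Put

$$
h_0=\bar M-\sum_is_i=\tfrac12\sum_i(a_i-s_i)(2-a_i-s_i),\qquad h=\lceil h_0\rceil+2\Delta .
$$

The device stores its clear files and $h$ independent, uniformly random binary linear combinations of its coded files. If it has more than $\sum_is_i+\Delta$ clear files, it *overflows* and stores nothing. This gives the stated memory bound.

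Consider two devices. After their clear files are substituted, the unknowns are the files that are coded at one or both devices and clear at neither. Let $k$ be their number. Let $k_1$ count the files coded at the first device and absent at the second, and define $k_2$ symmetrically. Then

$$
\mathbb Ek=2h_0,\qquad\mathbb Ek_1=\mathbb Ek_2=\sum_i(a_i-s_i)(1-a_i)\le h_0 .
$$

These three counts and the two counts of clear files are sums of independent Bernoulli variables, with means at most $2\bar M$. By Bernstein's inequality, each exceeds its mean by more than $\Delta$ with probability at most $\exp(-\Delta^2/(4\bar M+\Delta))$.

Suppose that none does, and consider the $2h\times k$ binary coefficient matrix. A nonzero vector supported on the $k_1$ files of the first kind lies in its kernel with probability $2^{-h}$. The same holds for the $k_2$ files of the second kind. Every other nonzero vector involves both devices and lies in the kernel with probability $2^{-2h}$. The kernel is therefore nontrivial with probability at most

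$$
2^{k_1-h}+2^{k_2-h}+2^{k-2h}\le3\cdot2^{-\Delta}.
$$

So, with probability at least $1-\epsilon_0$, the pair recovers every file that is clear or coded at either device.

The requester overflows with probability at most $\epsilon_0$, which gives the self-hit bound. It has $\bar n$ neighbors on average. Hence, except with probability at most $(1+\bar n)\epsilon_0$, it does not overflow and all its pairs decode as above. In that case a miss requires one of two events: the file is coded at the requester and there are no neighbors, or the file is absent at every device of the cluster. Their total probability is

$$
(a_i-s_i)e^{-\bar n}+\bar a_i\,e^{-\bar na_i},
$$

which is the first term of (7).

Finally, a recoverable file is an XOR of symbols stored at the two devices. The catering device sends the XOR of its own terms, which has one file length. ∎

## Appendix C: Proof of Lemma 4

Put $\xi(b)=\varphi(\bar b)+\bar b\varphi'(\bar b)$, so that $(U^0)'(b)=1+\xi(b)$. Let $\sigma_i=1/(1+\xi(b_i))$. By the KKT conditions of P1, there is $\nu>0$ such that $q_i\le\nu\sigma_i$ when $b_i<1$ and $q_i\ge\nu\sigma_i$ when $b_i>0$.

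Every code satisfies $U^0(0)\le U_i\le U^0(1)$. Considering the cases $b_i=0$, $0<b_i<1$ and $b_i=1$ separately, we get

$$
q_i\big(U_i-U^0(b_i)\big)\le\nu\sigma_i\big(U_i-U^0(b_i)\big).
$$

To prove (i) or (ii), it therefore suffices to find numbers $c_i$ with $\sum_ic_i\le M$ and

$$
c_i-\sigma_iU_i\ge b_i-\sigma_iU^0(b_i)\qquad\text{for every }i.
\tag{12}
$$

Indeed, these give $\sum_iq_i(U_i-U^0(b_i))\le\nu\sum_i(c_i-b_i)\le0$.

Fix a file and drop its index. If $b=1$, then $\sigma=1$, and (12) follows from $c\ge s$, because $s\ge U$. If $b<1$, put

$$
A=\sigma\varphi'(\bar b),\qquad B=\sigma\varphi(\bar b)/\bar b .
$$

Then $0<B\le A$, and

$$
1-\sigma=\bar b(A+B),\qquad b-\sigma U^0(b)=\bar b(Ab+B).
\tag{13}
$$

*Part (i).* Let $c$ be the summand of (5). If $b=1$, choose $\alpha=0$, so that $c=s$. Otherwise choose $\alpha=A$ and $\theta=b+\bar bB/A\in[b,1]$. This is admissible, since (13) and the hypothesis give

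$$
1-\alpha(1+\theta)=\sigma-2Ab=\sigma\big(1-2b\varphi'(\bar b)\big)\ge0 .
$$

The tangent at $\bar b$ and $\varphi\ge0$ give $\sigma\varphi(u)\ge A(\theta-d)^+$. Hence

$$
c\ge A\theta-\sigma\,\mathbb E\varphi(u)+As^2+(\sigma-2Ab)s
=\sigma U+A(s-b)^2+\bar b(Ab+B).
$$

By (13), this proves (12).

*Part (ii).* Let $c$ be the summand of (4). With $v=1-s$, we have

$$
c=s+\tfrac12(v^2-R+T)\ge s,
$$

which settles the case $b=1$. For $b<1$, (13) shows that (12) is equivalent to

$$
\sigma\,\mathbb E\varphi(u)+\tfrac12(v^2-R+T)\ge(A+B)\,\bar b\,v-A\bar b^2 .
\tag{14}
$$

Suppose first that $b>1/8$. Since $P_c/\delta\le3$ and $\bar n\ge40$,

$$
(1+b)\,\varphi'(\bar b)\le3\bar n(1+b)e^{-\bar nb}\le135\,e^{-5}<1 .
$$

Thus $2\varphi'(\bar b)\le1+\bar b\varphi'(\bar b)\le1/\sigma$, that is, $A\le1/2$. Apply the tangent bound at $\bar b$ to the types that cannot recover the file alone. These have total probability $v$, and $u$ vanishes on the other types. We get

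$$
\sigma\,\mathbb E\varphi(u)\ge(B-A)\,\bar b\,v+AR .
$$

Also, $\frac12(v^2-R+T)\ge A(v^2-R)$. The sum of these two lower bounds exceeds the right side of (14) by $A(v-\bar b)^2\ge0$.

Now suppose that $b\le1/8$. The hypothesis $\chi(b)\le1$ reads $b\,\xi(b)\le\bar b$, which is equivalent to $\Lambda:=A+B\le1$. Apply Lemma 5 of Appendix D with $f=\sigma\varphi/\Lambda$ and $y_0=\bar b$, and multiply by $\Lambda$. This gives (14) with $\frac12$ replaced by $\frac\Lambda2$. Since $v^2-R+T\ge0$, (14) follows.

*Part (iii).* Let $b=b_i$ satisfy $\chi(b)>1$. Then $0<b<1$, and we can choose $\kappa$ with $1/\xi(b)<\kappa<b/\bar b$. For the $L$ copies of file $i$, take $s=b-\epsilon$ and $a=b+\kappa\epsilon$. For the copies of every other file $j$, take $s=a=b_j$.

For each copy of file $i$, the memory term in (6) changes by $(\bar b\kappa-b)\epsilon+O(\epsilon^2)$. The score $s-\bar a\varphi(\bar a)$ changes by $(\xi(b)\kappa-1)\epsilon+O(\epsilon^2)$. Fix $\epsilon>0$ so small that the first change is negative and the second is positive.

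Then $LM-\bar M$ is a positive multiple of $L$. Apart from the error terms of Lemma 3, the offloading gain rises by a positive amount independent of $L$. Take $\Delta=\lceil L^{2/3}\rceil$. For large $L$, the code fits in memory $LM$, and $\epsilon_0\to0$. ∎

## Appendix D: An Extremal Graph Inequality

**Lemma 5.** *On a finite probability space, consider a symmetric relation "fails" that is contained in $V\times V$, where $\mathbb P(V)=v$. Define $u$, $R$, $K$ and $T$ from this relation as in Section II. Let $\bar n\ge40$ and $y_0\in[7/8,1]$. Let $f(u)$ be a positive multiple of $e^{\bar nu}-1$, normalized so that $A=f'(y_0)$ and $B=f(y_0)/y_0$ satisfy $A+B=1$. Then*

$$
\mathbb Ef(u(x))+\tfrac12(v^2-R+T)\ge y_0v-Ay_0^2 .
\tag{15}
$$

For probabilistic caching, the failing pairs form a clique. We compare a general relation with a clique on the common neighborhood of a random failing pair, and we use $T$ to pay for the differences. Averaging over a random root in this way is familiar from the flag algebra method [16].

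*Proof.* Since $B/A\le1/(\bar ny_0)\le1/35$, we have $B\le1/36$ and $\gamma:=A-B\ge17/18$. Put $\epsilon=v-y_0$. Twice the difference between the two sides of (15) is

$$
Q=2\,\mathbb Ef(u)-R+T+\epsilon^2+\gamma y_0^2 .
$$

If $R\le\gamma y_0^2$, then $Q\ge0$. We may therefore assume that

$$
R>\tfrac{17}{18}\cdot\tfrac{49}{64}>0.72 .
\tag{16}
$$

*Step 1: a random comparison set.* Draw two independent points $(z,z')$ and condition on the pair failing. Let $S$ be the set of $x$ for which both $(x,z)$ and $(x,z')$ fail. Then $S\subseteq V$. Given $(z,z')$, put $y=\mathbb P(S)$ and $\eta=y_0-y$. For two fresh independent points $x,x'$, define

$$
\begin{aligned}
\ell&=\mathbb P\big(x\in S,\ x'\in S,\ (x,x')\text{ succeeds}\big),\\
r_1&=\mathbb P\big(x\in S,\ x'\notin S,\ (x,x')\text{ fails}\big),\\
r_2&=\mathbb P\big(x\notin S,\ x'\notin S,\ (x,x')\text{ fails}\big).
\end{aligned}
$$

Writing $\int_S$ for expectation restricted to $S$, we have

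$$
R=y^2-\ell+2r_1+r_2,\qquad
\int_Su=y^2-\ell+r_1,\qquad
r_2\le(v-y)^2=(\epsilon+\eta)^2 .
\tag{17}
$$

Let $\langle\cdot\rangle$ denote the average over $(z,z')$. By definition, $K=R\langle y^2-\ell\rangle$. With (17), this gives

$$
T=R\,\big\langle r_1+\tfrac12r_2\big\rangle .
\tag{18}
$$

Let $\pi$ be the probability that, among four independent points, one specified pair succeeds and the other five fail. Then $R\langle\ell\rangle=\pi$. The event counted by $R\langle r_1\rangle$ contains the two disjoint events in which only $(x',z)$ succeeds and only $(x',z')$ succeeds. Hence

$$
\langle\ell\rangle\le\tfrac12\langle r_1\rangle .
\tag{19}
$$

*Step 2: reduction to a pointwise bound.* Let $\psi(u)=f(u)+\gamma y_0-Au$. This is the gap between $f$ and its tangent at $y_0$, so $\psi\ge0$. Since $f\ge0$, (17) gives

$$
\mathbb Ef(u)\ge\int_S\psi(u)-\gamma y_0y+A(y^2-\ell+r_1).
$$

Substitute this and the first identity of (17) into $Q$. Using $2A-1=\gamma$ and $1-A=B$, we obtain

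$$
Q\ge2\int_S\psi(u)+\epsilon^2+\gamma\eta^2-\gamma\ell-2Br_1-r_2+T .
$$

Average over $(z,z')$ and apply (18) and (19). As $\gamma/2+2B=\frac12+B$, the result is

$$
Q\ge\Big\langle2\int_S\psi(u)+\epsilon^2+\gamma\eta^2+\big(R-\tfrac12-B\big)r_1-\big(1-\tfrac R2\big)r_2\Big\rangle .
$$

By (16), $R-\frac12-B\ge0.19$ and $1-\frac R2\le0.64$. Also, $\gamma\ge0.94$. With the bound on $r_2$ in (17), we get $Q\ge\langle\Theta\rangle$, where

$$
\Theta=2\int_S\psi(u)+0.19\,r_1+0.36\,\epsilon^2+0.30\,\eta^2-1.28\,\epsilon\eta .
$$

*Step 3: $\Theta\ge0$ for every $(z,z')$.* This is immediate if $\epsilon\eta\le0$. Otherwise both numbers are positive, because $\epsilon+\eta=v-y\ge0$. Put $\omega=1.28\,\epsilon/y_0$. Since $\epsilon\le1-y_0$ and $y_0\ge7/8$,

$$
\omega\le1.28/7<0.19,\qquad\omega\le1.5\,\epsilon .
$$

With $X=\bar n(y_0-u)$, we have $\psi(u)=(A/\bar n)(e^{-X}-1+X)$. For $t\in[0,1)$ and every real $X$,

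$$
e^{-X}-1+(1-t)X\ge-t-(1-t)\ln(1-t)\ge-t^2 .
$$

The first inequality follows by minimizing over $X$, and the second from $-\ln(1-t)\ge t$. Take $t=\omega/(2A)$. Since $2A\bar n\ge70$,

$$
2\psi(u)\ge\omega(y_0-u)-\omega^2/70 .
$$

By (17), $\int_S(y_0-u)\ge y\eta-r_1$. Using $\omega\le0.19$ and $y=y_0-\eta$, we find

$$
2\int_S\psi(u)+0.19\,r_1\ \ge\ \omega y\eta-\frac{\omega^2}{70}
\ =\ 1.28\,\epsilon\eta-\omega\eta^2-\frac{\omega^2}{70}.
$$

Therefore

$$
\Theta\ge\Big(0.36-\frac{2.25}{70}\Big)\epsilon^2+(0.30-0.19)\,\eta^2\ge0 .
$$

This proves $Q\ge0$, which is (15). ∎
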